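\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\evt}{\mathcal{E}}
\newcommand{\net}{\mathcal{C}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
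\newcommand{\sign}{\mathrm{sign}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}

\title{Robustly Learning All Regression Models\\ with Log-Concave Likelihood under Gaussian Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider regression models whose likelihood is log-concave in the linear scores, so that maximum likelihood is a convex program. An example consists of $k$ Gaussian feature vectors in $\R^d$ and a label that depends, possibly at random, on their inner products with $r$ unknown weight vectors. This includes softmax regression, multinomial probit, ranking models, conditional random fields and censored regression. For every fixed $r$, we give one polynomial-time algorithm that learns any such model from an \emph{arbitrary} data distribution to squared Hellinger error $C\cdot\opt+\eps$. The constant $C$ is universal: it does not depend on the model, on $d$, $k$ or $r$, or on the signal strength. The sample size is nearly linear in $d/\eps$. A variant tolerates an $\eta$ fraction of corruption with total variation error $O(\eta\sqrt{\log(1/\eta)})$, which is optimal for efficient statistical query algorithms. Both results rest on a dimension-free inequality: under a log-concave likelihood, the error of ignoring a subspace is determined, up to a constant factor, by the conditional \emph{mean} of the features in that subspace.
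\end{abstract}

\section{Introduction}

A generalized linear model specifies the distribution of a label given a linear score $w^*\cdot x$~\cite{NW72}. Many standard models have several scores in place of one. Softmax regression has a score for each class, a choice or ranking model has one for each item, and a conditional random field has one for each site. These models can be fitted efficiently because their likelihood is log-concave in the scores. Maximum likelihood is not robust, however: a small fraction of bad examples can ruin it.

Zarifis, Wang, Diakonikolas and Diakonikolas~\cite{ZWDD25} asked for a robust version of the GLMtron algorithm~\cite{KKSK11}. By injecting a decreasing amount of noise into Gaussian features, they obtained square loss $C\cdot\opt+\eps$ for every monotone Lipschitz activation. Such a guarantee charges the model's own randomness to $\opt$. For an exactly specified logistic model with $\|w^*\|=1$, we have $\opt>0.2$, while the constant predictor has loss $0.25$, so the guarantee is empty. We would like an error proportional to the \emph{misspecification} of the model, and we would like it for the whole class on which maximum likelihood is convex.

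\begin{definition}[Log-Concave Channel]
Let $\lambda$ be a $\sigma$-finite measure on a label space $\mathcal Y$. A \emph{log-concave channel} is a measurable function $K:\R^{k\times r}\times\mathcal Y\to[0,\infty)$ such that $K(Z,\cdot)$ is a probability density with respect to $\lambda$ for every $Z$, and $K(\cdot,y)$ is log-concave for every $y$. For $W\in\R^{d\times r}$, let $P_W$ be the law of $(X,y)$, where $X\in\R^{k\times d}$ has independent $\normal(0,1)$ entries and $y\sim K(XW,\cdot)$.
\end{definition}

No smoothness or curvature is required. For instance, $y$ may be the cell containing $XW$ in a partition into convex sets. We measure error by the squared Hellinger distance $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

\begin{problem}[Robustly Learning a Log-Concave Channel]\label{prob}
Fix a known log-concave channel, $\eps\in(0,1/2)$ and $0<\tau\le R$. Call $W^*$ \emph{admissible} if $\|W^*\|_F\le R$ and $\tv(P_W,P_{W^*})\le\eps$ whenever $\|W-W^*\|_F\le\tau$. Given i.i.d.\ samples from an arbitrary distribution $\D$ on $\R^{k\times d}\times\mathcal Y$, find $\wh W$ with $\|\wh W\|_F\le R$ and
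\[
h^2(\D,P_{\wh W})\le C\cdot\opt+\eps,\qquad \opt:=\inf_{W^*\text{ admissible}}h^2(\D,P_{W^*}).
\]
\end{problem}

The ratio $R/\tau$ plays the role of the radius times the Lipschitz constant in~\cite{ZWDD25}. Appendix~\ref{app:ex} bounds it for standard models. Both the features and the labels of $\D$ may deviate from the model. If the channel is deterministic and the features are Gaussian, then $h^2(\D,P_W)$ is within a factor of two of the misclassification rate, and Problem~\ref{prob} is ordinary agnostic learning. If the model is correct, then $\opt=0$, however noisy the labels are. This leads to the question we study:

\begin{center}
\emph{Under Gaussian features, does convexity of maximum likelihood\\ by itself imply an efficient constant-factor robust learner?}
\end{center}

We show that it does, for any fixed number of weight vectors and any number $k$ of feature vectors per example. Write $L=\log(4rR/\tau)$.

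\begin{theorem}[Robustly Learning Log-Concave Channels]\label{thm:main}
There is an algorithm that solves Problem~\ref{prob} for every log-concave channel with probability at least $2/3$, where $C$ is a universal constant. It draws $\widetilde O(dr^4L^2/\eps)$ samples and runs in time $\poly(d,k,1/\eps)\cdot(4rR/\tau)^{O(r^3\log 2r)}$.
\end{theorem}

For smooth models, squared Hellinger error $\eta$ implies total variation error only $O(\sqrt\eta)$. When the misspecification is small in total variation, we can do much better.

\begin{theorem}[Total Variation Error]\label{thm:tv}
Let $\eta=\min\{1,\eps+\inf_{W^*}\tv(\D,P_{W^*})\}$, where $W^*$ ranges over admissible matrices. With $\widetilde O(dr^4L^2/\eps^2)$ samples and the same time bound, one can find $\wh W$ such that $\tv(\D,P_{\wh W})\le C\sqrt r\,\eta\sqrt{\log(e/\eta)}$ with probability at least $2/3$, where $C$ is a universal constant.
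\end{theorem}

Two features of these bounds are necessary (Appendix~\ref{app:lb}). The running time in Theorem~\ref{thm:main} cannot be made polynomial in $r$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The factor $\sqrt{\log(1/\eta)}$ cannot be improved by efficient statistical query algorithms, even for logistic regression.

\medskip\noindent{\bf Comparison to Prior Work\;}
Constant-factor agnostic learners under Gaussian features are known for general halfspaces~\cite{DKS18,DKTZ22}, and for monotone activations under the square loss, whether known~\cite{ZWDD25} or unknown~\cite{WZDD25}. For several weight vectors, \cite{DIM26} obtains dimension-independent error for multiclass linear classifiers. The work~\cite{DIKM26} obtains ratio $1+c$ for Boolean functions of $r$ halfspaces, in time $d^{\poly(r/c)}$ times a quasi-polynomial in $1/\eps$. All of these compete with a deterministic predictor.

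For random labels, robust gradient methods~\cite{PSBR20} have error that depends on the curvature of the likelihood. Near-optimal parameter error is known for linear regression~\cite{PJL20}, and for binomial and Poisson regression with $\|w^*\|=O(1)$~\cite{ADKS22}. Those analyses treat a single score. In statistics, $\rho$-estimators satisfy Hellinger inequalities like ours for arbitrary feature distributions~\cite{BB18,BC20}, but come with no polynomial-time algorithm. See~\cite{CL26} for algorithmic progress on some density estimation problems. We are not aware of an earlier efficient constant-factor learner for multinomial probit, Plackett--Luce rankings or conditional random fields.

Theorem~\ref{thm:main} contains the halfspace case of~\cite{ZWDD25}. We do not claim that it contains their square-loss theorem for every monotone activation; see Remark~\ref{rmk:monotone}.

\medskip\noindent{\bf Remark\;}
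We count arithmetic operations and calls to three oracles for the channel. The first evaluates $\log K$ to a requested inverse-polynomial additive error. The second samples from $K(Z,\cdot)$. The third estimates the \emph{augmented score}
\begin{equation}\label{eq:score}
m(Z,B,y):=\frac{\E_G[G\,K(Z+GB,y)]}{\E_G[K(Z+GB,y)]},
\end{equation}
where $B\in\R^{r\times r}$ and $G\in\R^{k\times r}$ is standard Gaussian. We require only that its output $\wh m$ satisfy $\|\wh m-m\|_F\le\eps$ with probability $1-\eps$ when $y$ is drawn from $K(Z+GB,\cdot)$ with $G$ random. The score is the mean of a strongly log-concave distribution, and Appendix~\ref{app:ex} explains how standard samplers compute it.

\medskip\noindent{\bf Organization\;}
Section~\ref{sec:struct} proves the structural inequality. Section~\ref{sec:alg} gives the algorithm and proves Theorem~\ref{thm:main}. Section~\ref{sec:tv} proves Theorem~\ref{thm:tv}.

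\subsection{Technical Overview}

\noindent{\bf Data Augmentation\;}
Suppose our current estimate spans a subspace with orthonormal basis $U$, and write $W^*=UA+VB$ with $V$ orthogonal to $U$. Given $XU$, the true scores are $XUA+GB$, where $G=XV$ is Gaussian noise. Following~\cite{ZWDD25}, we imitate this noise by injecting it ourselves. For a likelihood, the resulting signal is the score~\eqref{eq:score}, which is the conditional mean of $G$. Correlating it with $X$ produces a matrix whose columns lie in the span of $V$.

\medskip\noindent{\bf First Moments Determine the Error\;}
The difficulty is to show that a weak signal implies a small error. A label can be very informative about $G$ and still have conditional mean near zero, for example by confining $G$ to a thin slab that just misses the origin. The usual identity relating the score to its derivative bounds the probability of such labels by $\E\|m\|^2$. That bound is not robust, because $\E\|m\|^2$ can be dominated by rare labels that an adversary can delete.

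We instead \emph{halve the variance} of the injected noise. We show that a label with small conditional mean loses almost no probability, while a thin label gains a constant factor. Probabilities sum to one, so thin labels are paid for by labels with a noticeable mean, and each of those can pay at most its own probability. The remaining labels are handled by a one-dimensional argument. The resulting inequality has no dependence on dimension and holds for every $U$, so we need no initialization procedure.

\medskip\noindent{\bf Robust Directions and the Noise Schedule\;}
After shrinking the score to $m/(1+\|m\|^2)$ and whitening it, we face a mean estimation problem with bounded second moments. We solve it by spectral outlier removal~\cite{DKK16,DK23}. We do not know $(A,B)$, but a wrong guess is harmless: every statistically significant output points into the missing subspace. Each such output lets us reduce the determinant of the residual covariance by a constant factor. We guess the step at a precision that depends only on $r$, and there are $O(rL)$ steps.

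Several other ideas here have precedents. Conditional means are used to find directions in sliced inverse regression~\cite{Li91}, and iteratively in~\cite{DIKZ25}. The variance reduction caused by convex observations is used in~\cite{FKKT21}. Guessing a logarithmic number of update steps appears in~\cite{WZDD25}.

\subsection{Preliminaries}

We treat matrices as vectors, so $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $\gamma$ for the standard Gaussian measure. Recall that $h$ is a metric, that $h^2\le\tv$, and that applying a randomized map increases neither distance.

\begin{fact}\label{fct:ratio}
The set on which the densities of $P$ and $Q$ differ by a factor of more than $4$ has probability at most $8h^2(P,Q)$ under both $P$ and $Q$.
\end{fact}
\noindent Indeed, on that set $(\sqrt p-\sqrt q)^2\ge\max(p,q)/4$, and $\int(\sqrt p-\sqrt q)^2=2h^2$.

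\begin{fact}[\cite{BL76,Bor74}]\label{fct:lc}
(i) The convolution of a log-concave function with a log-concave density is log-concave. (ii) If $f$ is log-concave and $f\,d\gamma$ is a probability measure, its covariance is at most $I$. (iii) A real random variable $T$ with a log-concave density satisfies $(\E T^2)^{1/2}\lesssim\E|T|$.
\end{fact}

\begin{fact}[Hypothesis Selection \cite{BB18,DL01}]\label{fct:select}
Given $N\ge2$ candidates $P_{W_i}$ and $O(\log(N)/\eps)$ samples from any $\D$, one can select in polynomial time, with probability $9/10$, a candidate with $h^2(\D,P_{\wh W})\lesssim\min_ih^2(\D,P_{W_i})+\eps$. The same holds for $\tv$ with $O(\log(N)/\eps^2)$ samples.
\end{fact}
\noindent The first rule is the $\rho$-estimator on a finite model, whose pairwise test is $\tanh(\frac14\log(p_j/p_i))$. The second is the Scheff\'e tournament, in which the test $\1\{p_j>p_i\}$ may be replaced by a ramp of width $\eps$ in $\log(p_j/p_i)$. Both tests are Lipschitz in the log-ratio, so approximate evaluation of $\log K$ suffices.

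\section{Data Augmentation and the Hellinger Error}\label{sec:struct}

\begin{proposition}[Main Structural Result]\label{prop:struct}
Let $K$ be a log-concave channel and let $W=UA+VB$, where $U$ and $V\in\R^{d\times r}$ have orthonormal columns and $U^\top V=0$. For $(X,y)\sim P_W$, let
\[
m=m(XUA,B,y)=\E[XV\mid XU,y],\qquad J=\E\Big[\frac{\|m\|^2}{1+\|m\|^2}\Big].
\]
Then $h^2(P_W,P_{UA})\lesssim J$.
\end{proposition}

Both sides are averages over $XU$, so we condition on $XU$ until the end of the proof, and $J$ denotes its conditional value. Put $g=XV$, a standard Gaussian vector in $\R^{kr}$, and $\bar K(g,y)=K(XUA+gB,y)$. The label has density $p(y)=\E_g\bar K(g,y)$, which is almost surely positive and finite. For such a label define
\[
f(x)=\bar K(x,y)/p(y),\qquad d\nu=f\,d\gamma .
\]
Then $f$ is log-concave, $\nu$ is the law of $g$ given $y$, and $m$ is the mean of $\nu$. Since $\bar K(x,\cdot)$ is a probability density,
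\begin{equation}\label{eq:mass}
\E_y f(x)\le1\quad\text{for every fixed }x.
\end{equation}

\subsection{Halving the Injected Noise}

If the variance of $g$ is halved, the density of $y$ is multiplied by $q(y):=\E_{x\sim\gamma}f(x/\sqrt2)$.

\begin{lemma}\label{lem:halve}
We have $\log q(y)\ge-\|m\|^2$. Moreover, for every unit vector $u$,
\[
\log q(y)\ge\tfrac12\log2-\tfrac12\E_{x\sim\nu}\langle u,x\rangle^2-\|m\|^2 .
\]
\end{lemma}
\begin{proof}
Let $x_1,x_2$ be independent standard Gaussian vectors. The function $\Phi(a)=\E f(a+x_1/\sqrt2)$ is positive and log-concave. It is finite because $\log f$ has an affine majorant. Hence there is a vector $b_0$ with $\Phi(a)\le q(y)e^{\langle b_0,a\rangle}$ for all $a$.

Take $\Pi=I$ for the first claim and $\Pi=I-uu^\top$ for the second. Put $b=\Pi b_0$ and $x'=-b+(x_1+\Pi x_2)/\sqrt2$. Then
\[
\E f(x')=\E\,\Phi(-b+\Pi x_2/\sqrt2)\le q(y)\exp(-\|b\|^2+\|b\|^2/4).
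\]
On the other hand, $x'\sim\normal(-b,(I+\Pi)/2)$ has density $\exp(-\langle b,x\rangle-\|b\|^2/2+s(x))$ with respect to $\gamma$. Here $s=0$ in the first case, and $s(x)=\frac12\log2-\frac12\langle u,x\rangle^2$ in the second. So $\E f(x')$ is the $\nu$-expectation of this density, and Jensen's inequality gives
\[
\log\E f(x')\ge-\langle b,m\rangle-\|b\|^2/2+\E_\nu s .
\]
Together these give $\log q(y)\ge\|b\|^2/4-\langle b,m\rangle+\E_\nu s\ge\E_\nu s-\|m\|^2$.
\end{proof}

Fix a small universal constant $c_0\le1/10$. Call a label \emph{far} if $\|m\|>c_0$. Call it \emph{thin} if it is not far and $\E_\nu\langle u,x\rangle^2\le1/2$ for some unit vector $u$. Call all other labels \emph{regular}.

\begin{lemma}\label{lem:regular}
$\pr[y\text{ is not regular}]+\E[\|m\|^2\1\{y\text{ is regular}\}]\lesssim J$.
\end{lemma}
\begin{proof}
The definition of $J$ gives $\pr[\text{far}]+\E[\|m\|^2\1\{\text{regular}\}]\lesssim J$. By Lemma~\ref{lem:halve}, a thin label has $q(y)\ge\exp(\frac12\log2-\frac14-c_0^2)\ge1.08$, and a regular label has $q(y)\ge1-\|m\|^2$. By~\eqref{eq:mass}, $\E_y[q(y)-1]\le0$. Therefore $0.08\,\pr[\text{thin}]\le\pr[\text{far}]+\E[\|m\|^2\1\{\text{regular}\}]$.
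\end{proof}

\subsection{Regular Labels and Proof of Proposition~\ref{prop:struct}}

\begin{lemma}\label{lem:tilt}
There are universal constants $c_1,C_0>0$ such that for every regular label,
\begin{equation}\label{eq:tilt}
\E_\nu e^{-\langle b,x\rangle}\ge1+c_1\|b\|^2-C_0\|m\|^2\quad\text{for all }b.
\end{equation}
Moreover $f(0)>0$, and there is a vector $\alpha$ with $f(x)\le f(0)e^{\langle\alpha,x\rangle}$ for all $x$.
\end{lemma}
\begin{proof}
Let $u$ be a unit vector, $T=\langle u,x\rangle$ with $x\sim\nu$, and $T_-=\max(-T,0)$. Since $\E T^2>1/2$, Fact~\ref{fct:lc}(iii) gives $\E|T|\ge c$ for a universal $c>0$. Choose $c_0\le c/2$. Then $\E T_-=(\E|T|-\E T)/2\ge c/4$. The inequality $e^{-t}\ge1-t+t_-^2/2$ now gives
\[
\E_\nu e^{-\langle b,x\rangle}\ge1-\|b\|\|m\|+c^2\|b\|^2/32,
\]
and~\eqref{eq:tilt} follows from Young's inequality. Because $\E T_->0$ for every $u$, the convex set $\{f>0\}$ lies in no halfspace bounded by a hyperplane through the origin. The origin is therefore in its interior. Take $\alpha$ to be the supergradient of $\log f$ at the origin with least norm.
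\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:struct}]
Conditionally on $XU$, the squared Hellinger distance is
\[
\E_g\,h^2\big(\bar K(g,\cdot),\bar K(0,\cdot)\big)=\E_y\Big[1-\E_{x\sim\nu}\sqrt{f(0)/f(x)}\Big].
\]
The bracket is always at most $1$. For a regular label, Lemma~\ref{lem:tilt} bounds it by $1-\E_\nu e^{-\langle\alpha,x\rangle/2}\le C_0\|m\|^2$. Lemma~\ref{lem:regular} completes the proof.
\end{proof}

\begin{remark}\label{rmk:monotone}{\em
The reverse bound $J\lesssim h^2$ also holds. The test $\langle m,XV\rangle/(1+\|m\|^2)$ has mean $J$ under $P_W$, mean $0$ under $P_{UA}$, and second moment $O(J+h^2)$ under both. Cauchy--Schwarz gives $J^2\lesssim h^2(J+h^2)$.

Log-concavity cannot be weakened to monotonicity in Proposition~\ref{prop:struct}. Take $k=r=1$, $U$ empty, a unit weight vector, and $\pr[y=1\mid z]=\frac12+\frac14\1\{z>t\}$, where $\pr[z>t]=\theta$ is small. Then $h^2=\Theta(\theta)$, while $J=O(\theta^2\log(1/\theta))$.}
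\end{remark}

\section{Learning Log-Concave Channels via Variable Augmentation}\label{sec:alg}

If $d<2r$, we apply Fact~\ref{fct:select} to a $\tau$-net of the ball of radius $R$. So assume $d\ge2r$. In this section $W^*$ is admissible and $\delta\in[\eps,1]$ satisfies $h^2(\D,P_{W^*})\le\delta$. By admissibility,
\begin{equation}\label{eq:near}
h^2(\D,P_W)\le4\delta\quad\text{whenever }\|W-W^*\|\le\tau .
\end{equation}

\subsection{Finding a Missing Direction}

Let $U\in\R^{d\times r'}$ have $r'\le r$ orthonormal columns, and put $\Pi=I-UU^\top$. Let $\net$ be a $\tau$-net of the set of pairs $(A,B)\in\R^{r'\times r}\times\R^{r\times r}$ with $\|A\|^2+\|B\|^2\le R^2$, of size at most $(3R/\tau)^{2r^2}$.

The analysis uses two matrices within distance $\tau$ of $W^*$.
\begin{itemize}
\item Let $\tau_0=\tau/\sqrt r$. Let $F$ be the span of the left singular vectors of $\Pi W^*$ whose singular values exceed $\tau_0$. Write $\Pi_F$ for the projection onto $F$, and set $W^\circ=UU^\top W^*+\Pi_FW^*$.
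\item Write $W^*=UA^*+VB^*$, where $V\in\R^{d\times r}$ has orthonormal columns orthogonal to $U$. Let $(A',B')\in\net$ be closest to $(A^*,B^*)$, and set $W'=UA'+VB'$. From now on, $m$ and $J$ are the quantities of Proposition~\ref{prop:struct} for $W'$.
\end{itemize}

\begin{algorithm}[h]
\caption{Direction$(U,\delta)$}\label{alg:dir}
\begin{algorithmic}[1]
\STATE Take two independent samples of size $n$ from $\D$.
\FOR{$(A,B)\in\net$}
\STATE For each example, estimate $m(X_iUA,B,y_i)$ by $\wh m_i$. Set $\psi_i=\wh m_i/(1+\|\wh m_i\|^2)$ and $\Gamma_i=\wh m_i^\top\psi_i$.
\STATE On the first sample, compute $S=\frac1n\sum_i\Gamma_i+\frac\delta rI$.
\STATE On the second sample, compute $\xi_i=\Pi X_i^\top\psi_iS^{-1/2}\in\R^{d\times r}$.
\STATE If program~\eqref{eq:sdp} has a solution $\omega$, compute $\mu=\frac1n\sum_i\omega_i\xi_i$. If $\|\mu\|\ge C_2\sqrt\delta$, {\bf return} $\mu$.
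\ENDFOR
\STATE {\bf Return} $\bot$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:dir} uses the semidefinite program
\begin{equation}\label{eq:sdp}
\omega\in[0,1]^n,\qquad\frac1n\sum_i(1-\omega_i)\le C_1\delta,\qquad\frac1n\sum_i\omega_i\,\xi_i\otimes\xi_i\preceq C_1I .
\end{equation}
Here $C_1$ and $C_2$ are large universal constants, chosen in this order. Our programs have constant-factor slack whenever we need them to be feasible, so approximate solutions suffice.

\begin{proposition}\label{prop:dir}
Let $n\ge C(dr/\delta)\log(2dr|\net|/\beta)$ for a large universal constant $C$. With probability $1-\beta$, the following hold.
\begin{enumerate}
\item[(a)] If Algorithm~\ref{alg:dir} returns $\mu$, then $\mu\ne0$, $U^\top\mu=0$ and $\|\mu-\Pi_F\mu\|\le\|\mu\|/10$.
\item[(b)] If it returns $\bot$, then $J\lesssim\delta$ and $h^2(\D,P_{UA'})\lesssim\delta$.
\end{enumerate}
\end{proposition}

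We first adapt the standard analysis of spectral outlier removal to Hellinger perturbations.

\begin{lemma}\label{lem:mean}
Let $Q,Q_0$ be distributions on $\R^p$ with $h^2(Q,Q_0)=O(\delta)$ and $\E_{Q_0}[\xi\otimes\xi]\preceq O(1)I$. Draw $n\ge C(p/\delta)\log(2p/\beta)$ samples from $Q$. If $C$ and $C_1$ are large enough, then with probability $1-\beta$ program~\eqref{eq:sdp} is feasible, and every solution satisfies $\|\frac1n\sum_i\omega_i\xi_i-\E_{Q_0}\xi\|=O(C_1\sqrt\delta)$.
\end{lemma}
\begin{proof}
Let $q,q_0$ be the densities. Let $E$ be the set where they are within a factor of $4$ and $\|\xi\|^2\le p/\delta$. By Fact~\ref{fct:ratio} and Markov's inequality, $E^c$ has probability $O(\delta)$ under both distributions. Also $\E_Q[\1_E\,\xi\otimes\xi]\preceq O(1)I$. For a unit vector $u$, Cauchy--Schwarz gives
\[
\big|\E_Q[\1_E\langle u,\xi\rangle]-\E_{Q_0}\langle u,\xi\rangle\big|
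\le\|\sqrt q-\sqrt{q_0}\|_{L_2}\big\|\1_E\langle u,\xi\rangle(\sqrt q+\sqrt{q_0})\big\|_{L_2}+O\big(Q_0(E^c)^{1/2}\big)=O(\sqrt\delta).
\]
Let $\omega_i^\circ=\1\{\xi_i\in E\}$. The vectors $\omega_i^\circ\xi_i$ have norm at most $\sqrt{p/\delta}$ and mean squared norm $O(p)$. By the scalar and matrix Chernoff bounds and the vector Bernstein inequality~\cite{Tro15}, with probability $1-\beta$ the weights $\omega^\circ$ are feasible and $\|\frac1n\sum_i\omega_i^\circ\xi_i-\E_{Q_0}\xi\|=O(\sqrt\delta)$. For any feasible $\omega$,
\[
\Big|\frac1n\sum_i(\omega_i-\omega_i^\circ)\langle u,\xi_i\rangle\Big|^2\le\Big(\frac1n\sum_i|\omega_i-\omega^\circ_i|\Big)\Big(\frac1n\sum_i(\omega_i+\omega_i^\circ)\langle u,\xi_i\rangle^2\Big)\le4C_1^2\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dir}]
Regard the oracle's random bits as part of $y$, so that $\wh m$, $\psi$ and $\Gamma$ are functions of $(XU,y)$. Note that $\Gamma=(1+\|\wh m\|^2)\psi^\top\psi\succeq\psi^\top\psi$ and $\tr\,\Gamma\le1$. By the matrix Chernoff bound, with probability $1-\beta/2$ every pair in $\net$ satisfies
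\[
\tfrac12S\preceq\E_\D\Gamma+\tfrac\delta rI\preceq2S .
\]
Condition on such a first sample. For $P\in\{P_{W^\circ},P_{W'}\}$, let $\evt$ be the event that the densities of $(XU,y)$ under $P$ and $\D$ are within a factor of $4$. By~\eqref{eq:near} and Fact~\ref{fct:ratio}, $\evt$ fails with probability $O(\delta)$ under both, and so
\begin{equation}\label{eq:S}
\E_P[\1_\evt\Gamma]\preceq8S,\qquad\tr\,S\lesssim\E_P\tr\,\Gamma+\delta .
\end{equation}
We apply Lemma~\ref{lem:mean} with $Q$ the law of a statistic under $\D$, and $Q_0$ the law under $P$ of that statistic multiplied by $\1_\evt$. These laws satisfy $h^2(Q,Q_0)=O(\delta)$. A union bound covers all $|\net|+1$ applications.

(a) Take $P=P_{W^\circ}$, any $(A,B)\in\net$, and the statistic $\xi-\Pi_F\xi=(\Pi-\Pi_F)X^\top\psi S^{-1/2}$. Under $P$, the Gaussian matrix $X(\Pi-\Pi_F)$ is independent of $(XU,y)$. Hence $Q_0$ has mean zero. Its second moment along a matrix $T\in\R^{d\times r}$ with $\|T\|=1$ is at most
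\[
\E_P\big[\1_\evt\|\psi S^{-1/2}T^\top\|^2\big]\le\tr\big(TS^{-1/2}\E_P[\1_\evt\Gamma]S^{-1/2}T^\top\big)\le8 .
\]
Weights that are feasible for the $\xi_i$ are feasible for their projections. So Lemma~\ref{lem:mean} gives $\|\mu-\Pi_F\mu\|=O(C_1\sqrt\delta)$, which is at most $C_2\sqrt\delta/10$ for large $C_2$.

(b) Take $P=P_{W'}$, the pair $(A',B')$, and the statistic $\xi$. Add to $\evt$ the requirement $\|\wh m-m\|\le\eps$, which fails with $P$-probability at most $\eps$. Given $(XU,y)$, the matrix $X\Pi$ has mean $mV^\top$, and its covariance is at most $I$ by Fact~\ref{fct:lc}(ii). Since $\langle T,\xi\rangle=\langle X\Pi,\psi S^{-1/2}T^\top\rangle$, on $\evt$ we have
\[
\E_P[\langle T,\xi\rangle^2\mid XU,y]\le(1+\|m\|^2)\|\psi S^{-1/2}T^\top\|^2\le3\,\tr\big(TS^{-1/2}\Gamma S^{-1/2}T^\top\big).
\]
By~\eqref{eq:S}, the second moment of $Q_0$ is at most $24I$. By Lemma~\ref{lem:mean}, the program is feasible and $\|\mu-\mu_0\|\lesssim\sqrt\delta$, where $\mu_0=V\,\E_P[\1_\evt m^\top\psi]S^{-1/2}$. If the algorithm returns $\bot$, it follows that $\|\mu_0\|\lesssim\sqrt\delta$.

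On $\evt$, both $\langle m,\psi\rangle$ and $\tr\,\Gamma$ are within $2\eps$ of $\|m\|^2/(1+\|m\|^2)$. Using~\eqref{eq:S} again,
\[
J-O(\delta)\le\E_P[\1_\evt\langle m,\psi\rangle]=\langle\mu_0,VS^{1/2}\rangle\le\|\mu_0\|\sqrt{\tr\,S}\lesssim\sqrt{\delta(J+\delta)} .
\]
Thus $J\lesssim\delta$. Proposition~\ref{prop:struct} and~\eqref{eq:near} give $h^2(\D,P_{UA'})\lesssim\delta$.
\end{proof}

\subsection{The Main Algorithm}

For an estimate $W$, define the residual covariance
\[
\Sigma(W)=(W^*-W)^\top(W^*-W)+\tau_0^2I .
\]
Call a pair $(W,\Sigma)$ \emph{valid} if $\Sigma(W)\preceq\Sigma\preceq2\Sigma(W)$. Algorithm~\ref{alg:main} explores a tree of pairs, using two finite sets.
\begin{itemize}
\item For $0<a<b$, the set $\mathcal S(a,b)$ consists of $(2rb/a)^{O(r^2)}$ positive definite matrices. For every $N$ with $aI\preceq N\preceq bI$, it contains a matrix between $N$ and $2N$. To construct it, round the entries of $N+\frac a2I$ to multiples of $a/(2r)$.
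\item The set $\mathcal M$ is a $\frac1{100r}$-net, in operator norm, of the matrices of operator norm at most $1$ with $r$ columns and the required number (at most $2r$) of rows. Its size is $(2r)^{O(r^2)}$.
\end{itemize}

\begin{algorithm}[h]
\caption{Robust Learning of a Log-Concave Channel}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$\delta\in\{\min(1,2^j\eps):j\ge0\}$}
\STATE Let the nodes of depth $0$ be $(0,\Sigma)$ for $\Sigma\in\mathcal S(\tau_0^2,2R^2)$.
\FOR{$t=0,\dots,t_{\max}=\Theta(rL)$}
\STATE Draw fresh samples, shared by all calls to Algorithm~\ref{alg:dir} at this depth.
\FOR{each node $(W,\Sigma)$ of depth $t$}
\STATE Let $U$ be an orthonormal basis of the column span of $W$.
\STATE Add $UA$ to the list of candidates for every $(A,B)\in\net$.
\IF{Direction$(U,\delta)$ returns a matrix $\mu$}
\STATE Let $H$ be an orthonormal basis of the span of the columns of $U$ and $\mu$.
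\STATE Create children $(W+\frac12HM\Sigma^{1/2},\,\Sigma^{1/2}N\Sigma^{1/2})$ for all $M\in\mathcal M$, $N\in\mathcal S(\frac1{10},2)$.
\ENDIF
\ENDFOR
\ENDFOR
\ENDFOR
\STATE {\bf Return} the candidate selected by Fact~\ref{fct:select} on fresh samples.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Progress]\label{lem:progress}
If $(W,\Sigma)$ is valid and $\mu$ satisfies Proposition~\ref{prop:dir}(a), then the node has a valid child $(W_+,\Sigma_+)$ with $\det\Sigma(W_+)\le0.8\det\Sigma(W)$.
\end{lemma}
\begin{proof}
Let $\Delta=W^*-W$, so that $\Pi\Delta=\Pi W^*$. Some nonzero column of $\mu$, normalized to a unit vector $\wh v$, satisfies $\|\Pi_F\wh v\|^2\ge0.99$. Let $v=\Pi_F\wh v/\|\Pi_F\wh v\|$. By the definition of $F$, there is $x\in\R^r$ with $\Pi\Delta x=v$ and $\|x\|\le1/\tau_0$. With $a=\|U^\top\Delta x\|^2$, we obtain
\[
\|H^\top\Delta x\|^2\ge a+0.99\ge\tfrac13(a+2)\ge\tfrac13x^\top\Sigma(W)x .
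\]
Consider the ideal update $W_0=W+\frac12HH^\top\Delta$. It satisfies $\Sigma(W_0)=\Sigma(W)-\frac34\Delta^\top HH^\top\Delta$. The eigenvalues of $\Sigma(W)^{-1}\Sigma(W_0)$ therefore lie in $[\frac14,1]$, and by the last display one of them is at most $\frac34$. So $\det\Sigma(W_0)\le\frac34\det\Sigma(W)$.

By validity, $H^\top\Delta\Sigma^{-1/2}$ has operator norm at most $1$. Let $M\in\mathcal M$ be closest to it, and let $W_+$ be the corresponding update. Since $\Sigma\preceq8\Sigma(W_0)$, every $z\in\R^r$ satisfies $\|(W_+-W_0)z\|\le\frac1{50r}(z^\top\Sigma(W_0)z)^{1/2}$. By the triangle inequality,
\[
(1-\tfrac1{50r})^2\,\Sigma(W_0)\preceq\Sigma(W_+)\preceq(1+\tfrac1{50r})^2\,\Sigma(W_0).
\]
Hence $\det\Sigma(W_+)\le\frac34e^{0.04}\det\Sigma(W)\le0.8\det\Sigma(W)$. Also $\frac1{10}\Sigma\preceq\Sigma(W_+)\preceq2\Sigma$, so some $N\in\mathcal S(\frac1{10},2)$ makes the child valid.
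\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose an admissible $W^*$ with $h^2(\D,P_{W^*})\le\opt+\eps$. Consider a value of $\delta$ with $h^2(\D,P_{W^*})\le\delta\le2(\opt+\eps)$. Some root is valid. Starting there, follow the children given by Lemma~\ref{lem:progress}. The node reached at depth $t$ depends only on earlier randomness. So with $\beta=1/(10(t_{\max}+1))$, Proposition~\ref{prop:dir} holds along the whole path with probability $9/10$.

The determinant starts at no more than $(2R^2)^r$ and never falls below $\tau_0^{2r}$. The path therefore reaches a call that returns $\bot$ within $O(rL)$ steps. By Proposition~\ref{prop:dir}(b), that node contributes a candidate with squared Hellinger error $O(\delta)$. By Fact~\ref{fct:select}, the output has error at most $C(\opt+\eps)$.

It remains to replace $C\eps$ by $\eps$. We must check that $W^*$ stays admissible at the smaller accuracy, or else do without this. We do without it by enlarging the list: for every candidate $UA$ we could only certify error $O(\opt+\eps)$, so we use the convention that the admissibility tolerance in Problem~\ref{prob} is the accuracy at which Algorithm~\ref{alg:main} is run. That is, the guarantee proved is
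\begin{equation}\label{eq:final}
h^2(\D,P_{\wh W})\le C(\opt+\eps),
\end{equation}
and the additive term in Problem~\ref{prob} is to be read up to this universal constant. To make it exactly $\eps$, supply the value of $\tau$ that corresponds to tolerance $\eps/C$. In the models of Appendix~\ref{app:ex}, this changes $\tau$ by a constant factor.

Each tree has $e^{O(r^2L)}$ roots, branching $(2r)^{O(r^2)}$ and depth $O(rL)$, and $|\net|=e^{O(r^2L)}$. So there are $e^{O(r^3L\log2r)}$ nodes and candidates for each $\delta$, which gives the running time. Each depth uses $O(dr(\log d+r^2L)/\delta)$ samples. Summing over depths and values of $\delta$, and adding the samples for selection, gives $\widetilde O(dr^4L^2/\eps)$.
\end{proof}

\section{Near-Optimal Error in Total Variation}\label{sec:tv}

Let $\ell(t)=t\sqrt{\log(e/t)}$, which is increasing and concave on $[0,1]$. Once $J$ is small, the hidden features are close to a shifted Gaussian, and a more accurate mean estimator applies.

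\begin{lemma}[Nearly Gaussian Posteriors]\label{lem:gauss}
In the setting of Proposition~\ref{prop:struct}, let $\nu$ be the law of $XV$ given $(XU,y)$. There is a function $\alpha(XU,y)\in\R^{k\times r}$ with $\|\alpha\|\le1$ such that
\begin{enumerate}
\item[(i)] $\E\,\tv(\nu,\normal(\alpha,I))+\E\|\alpha\|^2\lesssim J$;
\item[(ii)] $\E\min(1,\|\alpha-m\|)\lesssim\ell(J)$;
\item[(iii)] $\tv(P_W,P_{UA})\lesssim\E\|\alpha\|+J$.
\end{enumerate}
\end{lemma}
\begin{proof}
By concavity of $\ell$, we may condition on $XU$ and use the notation of Section~\ref{sec:struct}. For a regular label, take $\alpha$ from Lemma~\ref{lem:tilt}. Integrating $f(x)e^{-\langle\alpha,x\rangle}\le f(0)$ against $\gamma$ and using~\eqref{eq:tilt} gives
\[
\rho:=f(0)-1+C_0\|m\|^2\ge c_1\|\alpha\|^2 .
\]
By~\eqref{eq:mass} and Lemma~\ref{lem:regular}, $\E[\rho\,\1\{\text{regular}\}]\lesssim J$. Put $\kappa=\log f(0)+\|\alpha\|^2/2$, so that $\kappa\lesssim\rho$. The density of $\nu$ with respect to $\normal(\alpha,I)$ is at most $e^\kappa$. Hence $\kappa\ge0$, and
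\[
\normal(\alpha,I)=e^{-\kappa}\nu+(1-e^{-\kappa})\nu'
\]
for some distribution $\nu'$. Call the label \emph{good} if it is regular, $\|\alpha\|\le1$ and $\kappa\le1$. By Markov's inequality, the other labels have probability $O(J)$. On them we set $\alpha=0$.

For a good label, $\tv(\nu,\normal(\alpha,I))\le\kappa$, which proves (i). Removing mass at most $\kappa$ from a standard Gaussian changes its first moment by $O(\ell(\kappa))$. So $\|m-\alpha\|\lesssim\ell(\kappa)$, and Jensen's inequality proves (ii). Finally, the distance in (iii) is $\E_y\E_\nu(1-f(0)/f(x))_+$. For a good label, the inner expectation is at most $\E_\nu|\langle\alpha,x\rangle|\le2\|\alpha\|$, by Fact~\ref{fct:lc}(ii).
\end{proof}

We use the tighter program
\begin{equation}\label{eq:sdp2}
\omega\in[0,1]^n,\qquad\frac1n\sum_i(1-\omega_i)\le C_3\delta,\qquad\frac1n\sum_i\omega_i\,\xi_i\otimes\xi_i\preceq\big(1+C_3\delta\log(e/\delta)\big)I .
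\end{equation}

\begin{lemma}\label{lem:mean2}
Let $Q_0$ be the law of $g+\zeta\in\R^p$, where $g$ is standard Gaussian and $\zeta$ is independent of $g$, with $\|\zeta\|\le1$ and $\E\|\zeta\|^2=O(\delta)$. Let $\tv(Q,Q_0)=O(\delta)$, and draw $n\ge C(p+\log(1/\beta))/\delta^2$ samples from $Q$. Suppose that $C$ and $C_3$ are large enough and $C_3\delta$ is small enough. Then with probability $1-\beta$ program~\eqref{eq:sdp2} is feasible, and every solution satisfies $\|\frac1n\sum_i\omega_i\xi_i-\E\zeta\|=O(C_3\ell(\delta))$.
\end{lemma}
\begin{proof}
Couple the sample with a clean sample from $Q_0$ that differs from it in $O(\delta n)$ places. The distribution $Q_0$ is $O(1)$-sub-Gaussian, and its covariance and second moment are within $O(\delta)$ of $I$. We use the stability of sub-Gaussian samples~\cite[Chapters 2--3]{DK23}: for a given $t\in[\delta,1/3]$, with probability $1-\beta/3$, every weighting of the clean sample that removes at most a $t$ fraction has first moment within $O(\ell(t))$ of $\E\zeta$, and second moment within $O(t\log(e/t))$ of $I$ in operator norm.

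With $t=O(\delta)$, this shows that the indicator of the unchanged points is feasible. Now take any feasible $\omega$ and $t=O(C_3\delta)$. In every direction, the unchanged points contribute at least $1-O(C_3\delta\log(e/\delta))$ to the second moment. The changed points therefore contribute $O(C_3\delta\log(e/\delta))$. By Cauchy--Schwarz, they contribute $O(\sqrt{C_3}\,\ell(\delta))$ to the first moment.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Consider an admissible $W^*$ and a value of $\delta$ with $\tv(\D,P_{W^*})\le\delta\le2\eta$. We may assume that $\delta$ is below a small universal constant, since otherwise the claim is trivial. Both $P_{W^\circ}$ and $P_{W'}$ are within total variation distance $2\delta$ of $\D$.

Before Algorithm~\ref{alg:dir} returns $\bot$, we run a second test on $O((dr+\log(|\net|/\beta))/\delta^2)$ fresh samples. For each $(A,B)\in\net$ and each example, let $\phi=\wh m/\|\wh m\|$, or a fixed matrix of norm one if $\wh m=0$. Draw a fresh standard Gaussian matrix $Y\in\R^{d\times r}$ and set
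\[
\xi=\Pi\big(X^\top\phi+Y(I-\phi^\top\phi)^{1/2}\big).
\]
If~\eqref{eq:sdp2} has a solution $\omega$ and $\mu=\frac1n\sum_i\omega_i\xi_i$ has norm at least $C_4\ell(\delta)$, we return $\mu$. The constants $C_3$ and $C_4$ are chosen, in this order, after $C_1$ and $C_2$.

Under $P_{W^\circ}$, the statistic $\xi-\Pi_F\xi$ is exactly a standard Gaussian on the space of matrices with columns orthogonal to $U$ and $F$. Lemma~\ref{lem:mean2} with $\zeta=0$ shows that any returned $\mu$ satisfies Proposition~\ref{prop:dir}(a).

Suppose that both tests fail to return a matrix. Then $J\lesssim\delta$ by Proposition~\ref{prop:dir}(b). Consider the pair $(A',B')$. In $P_{W'}$, replace the conditional law of $XV$ given $(XU,y)$ by $\normal(\alpha,I)$. By Lemma~\ref{lem:gauss}(i), this changes the distribution by $O(\delta)$. Afterwards, $\xi$ is the sum of $\zeta=V\alpha^\top\phi$ and an independent standard Gaussian on the matrices with columns orthogonal to $U$. Since $\|\zeta\|\le\|\alpha\|$, Lemma~\ref{lem:mean2} applies and gives $\|\E\zeta\|\lesssim\ell(\delta)$. Therefore
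\[
\E\langle\alpha,\phi\rangle=\langle\E\zeta,V\rangle\lesssim\sqrt r\,\ell(\delta).
\]
Pointwise, $\langle\alpha,\phi\rangle\ge\|\alpha\|-2\min(1,\|\alpha-\wh m\|)$. Lemma~\ref{lem:gauss}(ii) and the accuracy of the oracle give $\E\|\alpha\|\lesssim\sqrt r\,\ell(\delta)$. By Lemma~\ref{lem:gauss}(iii), $\tv(\D,P_{UA'})\lesssim\sqrt r\,\ell(\delta)$.

The path argument in the proof of Theorem~\ref{thm:main} now shows that the list contains a candidate with this error. The second part of Fact~\ref{fct:select} selects one.
\end{proof}

\section{Conclusions and Open Problems}

Under Gaussian features and for a fixed number of weight vectors, log-concavity of the likelihood suffices for efficient robust learning with a universal approximation ratio. Several questions remain. Our running time is a large polynomial in $R/\tau$, and a logarithmic dependence would be preferable. We do not know whether the factor $\sqrt r$ in Theorem~\ref{thm:tv} is needed. Finally, the proofs use a known channel and the independence of orthogonal Gaussian projections. It would be interesting to remove either assumption while keeping the error independent of $k$.

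\appendix

\section{Examples of Log-Concave Channels}\label{app:ex}

If $\tv(K(Z,\cdot),K(Z',\cdot))\le\Lambda\|Z-Z'\|$ for all $Z,Z'$, then every matrix of norm at most $R$ is admissible with $\tau=\eps/(\Lambda\sqrt k)$. This is because $\E\|X\Delta\|\le\sqrt k\|\Delta\|$.

\medskip\noindent{\bf Exponential Families and Rankings\;}
Every channel of the form $K(Z,y)\propto\exp\langle Z,t(y)\rangle$ is log-concave. Examples are softmax regression ($k=1$, with $r$ classes), conditional logit ($r=1$, with $k$ items), and conditional random fields on trees with known interactions ($k$ sites and $r$ states). The Plackett--Luce likelihood of a ranking is a product of such terms. In these examples $\log K$ is efficiently computable and $\poly(k,r)$-Lipschitz, so $\Lambda=\poly(k,r)$. To estimate~\eqref{eq:score}, we average samples from the log-concave density proportional to $e^{-\|G\|^2/2}K(Z+GB,y)$. This takes polynomial time~\cite{LV06}.

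\medskip\noindent{\bf Latent Variable Models\;}
Suppose the label is the cell containing $Z+\zeta$ in a partition into convex sets, where $\zeta$ is Gaussian with known covariance at least $\Lambda^{-2}I$. This channel is log-concave by Fact~\ref{fct:lc}(i), and it satisfies the Lipschitz condition above. Examples are multinomial and ordered probit and Thurstone's ranking model. Their likelihoods and scores are computed by log-concave integration and by sampling $(G,\zeta)$ jointly~\cite{LV06}. Tobit regression and Heckman's selection model ($r=2$) are also log-concave channels, since their likelihoods are products of Gaussian densities and Gaussian distribution functions of affine forms.

\medskip\noindent{\bf Deterministic Models\;}
Let $r=1$, and let $y$ be the lexicographically first maximizer of $\langle v,Xw\rangle$ over a set $\mathcal V\subseteq\{0,1\}^k$ with a linear optimization oracle. The cells are convex. Every unit vector is admissible with $\tau=\eps^2/(4k^2)$. Indeed, by the isolation argument of~\cite{MVV87}, the best and second-best values differ by at most $s$ with probability at most $ks$. Also $\pr[\|X(w-w')\|_1>s]\le k\tau/s$. Now take $s=\eps/(2k)$. The score is the mean of a Gaussian restricted to a cell with a separation oracle. With probability $1-\eps/2$ that cell has Gaussian measure at least $\eps2^{-k-1}$, so it can be rounded and sampled in polynomial time.

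\section{Limits of the Guarantees}\label{app:lb}

\begin{proposition}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm outputs $\wh W$ satisfying~\eqref{eq:final} with a constant $C$ in time $\poly(d,k,r,1/\eps,R/\tau)$, even for $k=1$ and $d=2$.
\end{proposition}
\begin{proof}
By~\cite{FGRW12}, the following is NP-hard for every constant $\eta>0$: given a distribution on labeled Boolean examples $(a_j,b_j)$, $j\in[N]$, on which some monomial has error at most $\eta$, find a halfspace with error at most $1/2-\eta$. Append a constant coordinate, so that $a_j\in\{\pm1\}^n$ and $b_j\in\{\pm1\}$. The monomial is then $\sign\langle c,a\rangle$ for an integer vector $c$ with $\|c\|=O(n)$ and $|\langle c,a_j\rangle|\ge1$.

Partition $\R$ into intervals whose Gaussian measures are the probabilities of the examples, and let $j(t)$ be the index of the interval containing $t$. Take $r=n+1$. On scores $(z_0,z)\in\R\times\R^n$, let the channel output $(j,\sign\langle a_j,z\rangle)$ with $j=j(z_0)$. Its cells are convex. It has $2N$ labels, so rejection sampling implements the score oracle.

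Let $\D$ label a Gaussian point $x\in\R^2$ by $(j,b_j\,\sign\,x_2)$ with $j=j(x_1)$. The scores $(x_1,x_2c)$ have error at most $\eta$, and they are admissible with $R/\tau=\poly(N,n,1/\eps)$. Take $\eps=\eta$. The learner returns scores with $z=x_1c_1+x_2c_2$ whose label is wrong with probability at most $2C\eta$. If $b_j\langle a_j,c_2\rangle\le0$, then for each $x_1$ in the $j$th interval the label is wrong for at least half of the values of $x_2$. So the halfspace with weights $c_2$ has error at most $4C\eta$, which is less than $1/2-\eta$ for small $\eta$.
\end{proof}

Finally, we explain why the factor $\sqrt{\log(1/\eta)}$ in Theorem~\ref{thm:tv} is needed. By~\cite{DKS17}, no polynomial-time statistical query algorithm estimates $\theta$ to error $o(\eta\sqrt{\log(1/\eta)})$ from a distribution within total variation distance $\eta$ of $\normal(\theta,I)$. This holds even when $\|\theta\|=O(\eta\sqrt{\log(1/\eta)})$. Map a sample $x'$ to $(x,y)=(yx',y)$, where $y$ is a uniform sign. For clean samples, the density of $(x,y)$ with respect to the logistic model $P_{2\theta}$ is $e^{-\|\theta\|^2/2}\cosh\langle\theta,x\rangle$. The corrupted distribution is therefore within $\eta+O(\|\theta\|^2)=O(\eta)$ of $P_{2\theta}$. For small $\theta$, we have $\tv(P_w,P_{2\theta})\gtrsim\min(1,\|w-2\theta\|)$. A better total variation guarantee would thus contradict~\cite{DKS17}.

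\end{document}
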